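# THE LIMITS OF SCALING IN A PROJECTION AND CONTRACTION METHOD FOR THE TRUST REGION PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how far the scaling parameter can accelerate He's implicit projection and contraction (PC) method, a Douglas–Rachford iteration, for the convex trust region problem with multiplier $\lambda>0$. Let $\kappa=\|H\|/\lambda\ge1$. The "ideal" parameter $1/\lambda$ can give a convergence factor as bad as $\kappa/(\kappa+1)$. The best worst-case factor of convergent parameter sequences is exactly $\sqrt\kappa/(\sqrt\kappa+1)$. No sequence chosen independently of the linear term guarantees a local linear rate better than $1-O(\kappa^{-1/2})$, even in two variables. Nevertheless, suitable scaling removes $\kappa$ from the rate. A feedback rule that uses $\lambda$ gives, from the origin, an objective error of at most $2^{1-k}a\|c\|$ after $k$ steps, where $a$ is the radius, $c$ is the linear term and $Hc\ne0$. Its convergence factor $1/2$ is optimal for the class of starting points that it covers. Without knowledge of $\lambda$, two computable parameters give the local factor $0.96$ for every problem.

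*Key words:* Trust region problem, Projection and contraction method, Douglas–Rachford splitting, Variable scaling, Lower bound.

## 1. Introduction

We consider the problem

$$f(x)=\tfrac12x^THx+c^Tx=\min\quad\text{s.t.}\quad x\in\Omega=\{x\in R^n\mid\|x\|\le a\},\tag{1}$$

with $H$ symmetric positive semidefinite. Throughout, its Lagrange multiplier $\lambda$ is assumed to be positive. The solution is then $x^*=-(H+\lambda I)^{-1}c$, and $\|x^*\|=a$.

He [8] treats (1) by the projection and contraction (PC) methods of [7]. His choice of scaling is derived from the implicit scheme

$$x^{k+1}=x^k-(I+\mu_kH)^{-1}e(x^k,\mu_k),\qquad e(x,\mu)=x-P_\Omega[x-\mu(Hx+c)],\tag{2}$$

which for constant $\mu_k>0$ is formula (25) of [8]. As a motivation, he argues that $\mu_k=1/\lambda$ gives the local convergence factor $\sqrt{0.75}$, regardless of conditioning. He then uses an estimate of $1/\lambda$ in a factorization-free variant. We ask whether any scaling gives (2) a rate independent of conditioning, and how good that rate can be.

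Scheme (2) is the Douglas–Rachford method [10]. For constant parameters, tight factors of the form $1-\Theta(\kappa^{-1/2})$, with $\kappa$ a condition number, are known under strong monotonicity assumptions [5,6]. If the constraint is replaced by the penalty $\frac\lambda2\|x\|^2$, a parameter matched to $\lambda$ gives the factor $1/2$ [4]. The adaptive rules of [9,11] ensure convergence by making the parameter changes summable. The classical theory of acceleration by parameter cycles needs commuting operators [2], which (1) does not provide. Finally, the lower bounds of [3] concern matrix-vector products and do not apply to (2).

Put $L=\|H\|$ and $\kappa=L/\lambda$. We prove the following.

- The factor $\sqrt{0.75}$ does not hold in general. For $\kappa\ge1$, the best worst-case factor of convergent parameter sequences, adaptive or not, is $\sqrt\kappa/(\sqrt\kappa+1)$.
- Parameters that vary arbitrarily, but are chosen without regard to $c$, cannot guarantee a better order of local linear convergence.
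- A feedback rule using $\lambda$ attains the factor $1/2$ from a class of starting points that includes the origin whenever $Hc\neq0$. No rule does better on this class.
- A cycle of two parameters, computed without $\lambda$, attains the local factor $0.96$.

The first statement adapts the constant-parameter theory of [4,5,6] to the ball and serves as a baseline. To our knowledge, the other three are new.

### 1.1. Outline and notation

Sections 2 and 3 give the lower bounds for convergent and for prescribed scaling. Section 4 analyzes the feedback rule, and Section 5 the cycle of two parameters.

Norms are Euclidean or spectral unless marked otherwise. Superscripts count iterations, and $+$ marks a quantity at the next iteration. Vector inequalities are componentwise. We write $M=H+\lambda I$. The *convergence factor* of a sequence is

$$\varrho=\limsup_{k\to\infty}\|x^k-x^*\|^{1/k}.$$

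It is at least $1$ if the sequence does not converge to $x^*$.

### 1.2. Basic observations

Dividing $x$ and $c$ by $a$, we take $a=1$ in all proofs and examples. We work in an orthonormal eigenbasis of $H$, with eigenvalues $h_i$. For a given $\mu>0$ put

$$t=\mu\lambda,\quad \alpha=\frac{\mu}{1+t},\quad z_i=\mu h_i,\quad R_i=\frac1{1+z_i},\quad v_i=\frac{1-z_i}{1+t}=1-\alpha(h_i+\lambda).$$

We shall need four expressions for the same number $r_i\in(0,1)$:

$$r_i=\frac{1+tz_i}{(1+t)(1+z_i)}=\frac{t+(1-t)R_i}{1+t}=1-R_i(1-v_i)=\frac12+\frac12(1-t)R_iv_i.\tag{3}$$

Since $Hx^*+c=-\lambda x^*$, one step of (2) reads

$$x^+=(I+\mu H)^{-1}(y+\mu Hx),\qquad y=P_\Omega[(1+t)x^*+(I-\mu H)(x-x^*)].\tag{4}$$

This map is smooth near its fixed point $x^*$. With $\Pi=I-x^*x^{*T}$, its Jacobian there is

$$T_\mu=(I+\mu H)^{-1}\Big[\mu H+\frac1{1+t}\Pi(I-\mu H)\Big],\qquad (T_\mu d)_i=r_id_i-R_ix_i^*\sum_jx_j^*v_jd_j.\tag{5}$$

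## 2. The Convergence Behaviour with Convergent Scaling

**Theorem 1.** *Let $\kappa\ge1$.*

(a) *Let $H=\mathrm{diag}(L,0)$, $x^*=(1,0)^T$, $c=-Mx^*$, and let $x^0\in\Omega$ with $x_2^0\ne0$. If $\mu_k\to\bar\mu\in[0,\infty]$, then the iterates (2) satisfy*

$$\varrho\ge\max\Big\{\frac{\bar\mu L}{1+\bar\mu L},\ \frac1{1+\bar\mu\lambda}\Big\}\ge\frac{\sqrt\kappa}{\sqrt\kappa+1},$$

*where the maximum is read as $1$ if $\bar\mu=\infty$.*

(b) *For every problem (1) with $\kappa\geq 1$ and every $x^0$, the constant parameter $\mu=1/\sqrt{\lambda L}$ gives $\varrho\le\sqrt\kappa/(\sqrt\kappa+1)$.*

*Proof.* (a) We may assume $x^k\to x^*$. From (4) and $y_1\le1$ we get

$$1-x_1^{k+1}\ge\frac{\mu_kL}{1+\mu_kL}(1-x_1^k)>0,\qquad x_2^{k+1}=\frac{x_2^k}{N_k},$$

where $N_k=\max\{1,\|x^k-\mu_k(Hx^k+c)\|\}$. If $\bar\mu<\infty$, then $N_k\to1+\bar\mu\lambda$. This proves the first inequality. The two terms of the maximum are monotone in opposite directions and agree at $\bar\mu=1/\sqrt{\lambda L}$, which proves the second.

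(b) With a constant parameter, the squared error in the norm $\|(I+\mu H)\,\cdot\,\|$ decreases by at least $\|e(x^k,\mu)\|^2$ in each step [8, (26)]. Hence $x^k\to x^*$. The factor $\varrho$ is therefore at most the spectral radius of $T_\mu$ [12, Section 10.1].

Here $t=\kappa^{-1/2}\le1$, and $Z=\mu H$ has its spectrum in $[0,1/t]$. Let $T_\mu d=\sigma d$ with $d\in\mathbb C^n$ and $\|d\|=1$. By (5),

$$u:=\sigma d-(1-\sigma)Zd=\frac{\Pi(I-Z)d}{1+t},\qquad\text{so}\qquad \bar u^T(I-Z)d=(1+t)\|u\|^2.\tag{6}$$

For real $\sigma$ this says

$$\sum_i|d_i|^2\,[\sigma-(1-\sigma)z_i]\,\big[1-(1+t)\sigma+z_i(t-(1+t)\sigma)\big]=0.$$

If $\sigma<0$ or $\sigma>1/(1+t)$, the two brackets have strictly opposite signs for every $i$. Thus $0\le\sigma\le1/(1+t)$.

For nonreal $\sigma$ put $m_j=\bar d^TZ^jd$. Then $\bar u^T(I-Z)d=\bar\sigma(1-m_2)+m_2-m_1$. This number is real by (6), so $m_2=1$ and hence $m_1\ge t$. Now (6) gives

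$$|2\sigma-1|^2=\frac{1-t}{1+t}\cdot\frac{1-m_1}{1+m_1}\le\Big(\frac{1-t}{1+t}\Big)^2.$$

Again $|\sigma|\le1/(1+t)$, as asserted. ∎

For $\bar\mu=1/\lambda$, part (a) gives $\varrho\ge\kappa/(\kappa+1)$, which exceeds $\sqrt{0.75}$ when $\kappa\ge7$. The argument in [8] takes $(I+\mu H)(x-x^*)$ to be nearly orthogonal to $x^*$, and this fails for radial errors. Recomputing He's estimate $\mu_k=a/\|Hx^k+c\|$ in every step does not help, since it tends to $1/\lambda$ whenever $x^k\to x^*$.

The next bound is not asymptotic. It shows that a fast rule must vary the parameter over a very wide range.

**Theorem 2.** *Let $H=\mathrm{diag}(L,0)$, $x^*=(1,1)^T/\sqrt2$, $c=-Mx^*$ and $x^0=0$. Suppose $\mu_i/\mu_j\le K$ for all $i,j<k$. Then $\|x^k-x^*\|\le\frac14$ implies $k\ge\frac12\sqrt{\kappa/K}$.*

*Proof.* By (4), $|x_1^{j+1}|\le|x_1^j|+1/(\mu_jL)$ and $|x_2^{j+1}|\le|x_2^j|+\mu_j\lambda/\sqrt2$. Therefore

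$$\Big(\frac1{\sqrt2}-\frac14\Big)^2\le x_1^kx_2^k\le\frac1{\sqrt2\,\kappa}\sum_{i,j<k}\frac{\mu_i}{\mu_j}\le\frac{Kk^2}{\sqrt2\,\kappa},$$

and the assertion follows. ∎

## 3. A Lower Bound for Prescribed Scaling

We now let the parameters oscillate freely, and we also allow other matrices in place of $(I+\mu_kH)^{-1}$:

$$x^{k+1}=x^k-Q_k\,e(x^k,\mu_k).\tag{7}$$

The sequences $\mu_k$ and $Q_k$ may be designed with full knowledge of $H$, $a$ and $\lambda$. They may not depend on $c$ or on the iterates. Consider the problems

$$H=\mathrm{diag}(L,0),\qquad x^*=(\cos\phi,\sin\phi)^T,\qquad c=-Mx^*,\qquad 0\le\phi<\pi,\tag{8}$$

which share the same $H$, $a$ and $\lambda$.

**Theorem 3.** *Let $\mu_k>0$ be any sequence and $Q_k$ any bounded sequence of $2\times2$ matrices. Put*

$$\omega=\frac{\sqrt{\kappa+1}-1}{\sqrt{\kappa+1}+1}.$$

*For a set of $\phi$ of positive measure, the iteration (7) on problem (8) satisfies no estimate*

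$$\|x^k-x^*\|\le C\rho^k\|x^0-x^*\|\quad\text{for all }k\text{ and all }x^0\text{ in a neighbourhood of }x^*\tag{9}$$

*with $\rho<\omega$. Here $C$, $\rho$ and the neighbourhood may depend on $\phi$.*

We regard the error as a polynomial in a parameter of the problem, as is done for oblivious first-order methods in [1]. We then use the subharmonicity argument behind the Bernstein–Walsh inequality [13]. In our case the spectrum stays fixed, and the parameter is the position of $x^*$ on the circle.

*Proof.* Let $u=(-\sin\phi,\cos\phi)^T$, so that $\Pi=uu^T$. The Jacobian of $e(\cdot,\mu)$ at $x^*$ is

$$D_\mu=I-\frac{uu^T(I-\mu H)}{1+\mu\lambda},\qquad\text{and}\qquad D_\mu u=\frac{\mu(\lambda+L\sin^2\phi)}{1+\mu\lambda}\,u.\tag{10}$$

The Jacobian of $x^0\mapsto x^k$ at $x^*$ is $J_k=(I-Q_{k-1}D_{\mu_{k-1}})\cdots(I-Q_0D_{\mu_0})$. The entries of $uu^T$ are linear combinations of $1,\zeta,\zeta^{-1}$, where $\zeta=e^{2i\phi}$. Hence $\zeta^kJ_k(\zeta)$ is a matrix polynomial in $\zeta$.

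The second identity in (10) remains true for complex $\phi$. At $\zeta=\omega$ we have

$$\sin^2\phi=\tfrac14(2-\omega-\omega^{-1})=-1/\kappa.$$

Thus $D_\mu u=0$ at this point for every $\mu$ simultaneously. Since $u^Tu=1$, the vector $u$ is nonzero, and $\|J_k(\omega)\|\ge1$.

The function $\log\|\zeta^kJ_k(\zeta)\|$ is subharmonic. With $P$ the Poisson probability measure of the point $\omega$ on the unit circle, it follows that

$$\log\omega\le\int\frac1k\log\|J_k\|\,dP.$$

On the circle, $\|D_\mu\|\le1+\max\{1,\kappa\}$ for all $\mu$. The integrands are therefore uniformly bounded above, and Fatou's lemma gives

$$\log\omega\le\int\limsup_{k\to\infty}\frac1k\log\|J_k\|\,dP.$$

So $\limsup\|J_k\|^{1/k}\ge\omega$ on a set of positive measure. Letting $x^0\to x^*$ in (9) would give $\|J_k\|\le C\rho^k$, which is impossible on this set. ∎

Since $\omega=1-2\kappa^{-1/2}+O(\kappa^{-1})$, prescribed scaling can gain at most a factor of about two over the best constant parameter in estimates of the form (9).

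## 4. Scaling by Feedback

The choice $\mu=1/\lambda$ matches the parameter to the multiplier. We use $\lambda$ differently, and choose $\mu$ so that the projection divides its argument by exactly $1+\mu\lambda$, as it does at the solution.

(**Scheme 1**) In (2), take for $\mu_k$ the positive solution of

$$\|x^k-\mu(Hx^k+c)\|=a(1+\mu\lambda).\tag{11}$$

After squaring, this is a scalar quadratic equation.

Call $x$ *admissible* if $H(x^*-x)\ne0$ and $0\le x\le x^*$ in some orthonormal eigenbasis of $H$. The origin is admissible unless $Hc=0$, in which case $x^*=-ac/\|c\|$. In this section we fix such a basis for the starting point and write

$$d=x^*-x,\qquad w_i=x_i^*d_i\ge d_i^2.$$

### 4.1. One step of the scheme

**Lemma 1.** *If $x$ is admissible, then (11) has exactly one positive solution. The step satisfies $d_i^+=r_id_i$, so $x^+$ is admissible. Moreover,*

$$2\sum_iv_iw_i=\sum_iv_i^2d_i^2.\tag{12}$$

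*Proof.* We have $x-\mu(Hx+c)=(1+t)(x+\alpha Md)$. Thus (11) means $\|x+\alpha Md\|=1$ with $0<\alpha<1/\lambda$. The function $\beta\mapsto\|x+\beta Md\|$ is strictly increasing for $\beta\ge0$. Its value at $0$ is $\|x\|<1$, and its value at $1/\lambda$ is $\|x^*+Hd/\lambda\|>1$. This gives existence and uniqueness.

In (4) we now have $y=x+\alpha Md$, that is, $y_i=x_i^*-v_id_i$. Hence $d_i^+=[1-R_i(1-v_i)]d_i=r_id_i$. Equation (12) is $\|y\|^2=\|x^*\|^2$. ∎

**Lemma 2.** *If $t\le1$, then $\alpha^+\ge\alpha$. If $t\ge1$, then $t^+\ge1$.*

*Proof.* Put $p(\beta)=x^++\beta Md^+\ge0$ and $m=\frac12(x^*+y)$, so that $\|m\|\le1$. By (3),

$$p_i(\alpha)-m_i=-\frac{1-t}2R_iv_i^2d_i,\qquad p_i\Big(\frac1{2\lambda}\Big)-m_i=\frac{1-t}{2t}z_iR_id_i.$$

Thus $\|p(\alpha)\|\le1$ if $t\le1$, and $\|p(1/(2\lambda))\|\le1$ if $t\ge1$. The norm $\|p(\beta)\|$ is strictly increasing and equals $1$ at $\alpha^+$. Finally, $\alpha^+\ge1/(2\lambda)$ is equivalent to $t^+\ge1$. ∎

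**Lemma 3.** *Let $t>0$, $\theta\ge0$, $0\le R\le1$ and $r=(t+(1-t)R)/(1+t)$. Then*

$$\big[(1+2\theta)r-\theta(1-t)R\big]^2\le(1+\theta)(1+2\theta)\Big[\frac t2+(1-t)^2R\Big].$$

*Proof.* The left side is convex in $R$ and the right side is affine, so it suffices to check $R=0$ and $R=1$. For $R=0$, use $t^2/(1+t)^2\le t/4$ and $1+2\theta\le2(1+\theta)$.

For $R=1$ put $B=t/2+(1-t)^2$. Then

$$2B(1+t)^2-2=t(1-t)^2+2t^4\ge0,$$
$$2B(1+t)^2-(1+t^2)^2=(1-t)^2(1+3t+t^2)\ge0.$$

Hence the left side satisfies

$$\Big[\frac{1+\theta(1+t^2)}{1+t}\Big]^2\le B(1+\sqrt2\,\theta)^2\le B(1+\theta)(1+2\theta).\qquad∎$$

We measure progress by

$$E(d)=x^{*T}Md,\qquad G(d,\beta)=E(d)+\frac1{4\beta}\|(I-\beta M)d\|^2.$$

Write $E=E(d)$ and $G=G(d,\alpha)$, and likewise $E^+=E(d^+)$ and $G^+=G(d^+,\alpha^+)$.

**Lemma 4.** *One step of Scheme 1 from an admissible point has the following properties.*

(a) *$E^+\le\frac12G$. If $t\ge1$, then $E^+\le\frac12E$.*

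(b) *If $t<1$, then $G^+\le\frac12(\alpha^+/\alpha)G$.*

(c) *If $t\le\frac13$, then $G^+\le\frac12G$.*

*Proof.* (a) The last two expressions in (3) give

$$4(1-v_i)(r_i-\tfrac12)=(1-t)v_i-(1-t)^2R_iv_i^2.$$

Multiply by $w_i$, sum, and use (12):

$$4\alpha\big(E^+-\tfrac12E\big)=\frac{1-t}2\sum_iv_i^2d_i^2-(1-t)^2\sum_iR_iv_i^2w_i.$$

For $t\ge1$ the right side is nonpositive. Since $4\alpha(G-E)=\sum v_i^2d_i^2$, we also obtain, for every $t$,

$$4\alpha\big(\tfrac12G-E^+\big)=W:=\sum_iv_i^2\Big[\frac t2d_i^2+(1-t)^2R_iw_i\Big]\ge0.\tag{13}$$

(b) Lemma 3 with $\theta=0$, together with $d_i^2\le w_i$, gives

$$\|(I-\alpha M)d^+\|^2=\sum_ir_i^2v_i^2d_i^2\le W.$$

By (13), $G(d^+,\alpha)\le\frac12G$. In the expansion

$$4G(d^+,\beta)=\big(4E^+-2d^{+T}Md^+\big)+\beta^{-1}\|d^+\|^2+\beta\|Md^+\|^2$$

all three terms are nonnegative, because $0\le d^+\le x^*$. As $\alpha^+\ge\alpha$, it follows that $G^+\le(\alpha^+/\alpha)G(d^+,\alpha)$.

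(c) By Lemma 2, $\alpha^+=(1+2\theta)\alpha$ with $\theta\ge0$. The components of $(I-\alpha^+M)d^+$ are $\eta_id_i$, where

$$\eta_i=r_i\big[(1+2\theta)v_i-2\theta\big].$$

Put $S=\sum\eta_i^2d_i^2$. Equation (12) at the next step says $S=2\sum\eta_iw_i$. Therefore

$$(1+\theta)S=\sum_i(\eta_i^2+2\theta\eta_i)\,d_i^2+\sum_i2\theta\eta_i\,(w_i-d_i^2).\tag{14}$$

By (3), $\eta_i+\theta=[(1+2\theta)r_i-\theta(1-t)R_i]v_i$. With $A=(1+\theta)(1+2\theta)$, Lemma 3 yields

$$\eta_i^2+2\theta\eta_i\le(\eta_i+\theta)^2\le A\Big[\frac t2+(1-t)^2R_i\Big]v_i^2.\tag{15}$$

We also claim that

$$2\theta\eta_i\le A(1-t)^2R_iv_i^2.\tag{16}$$

If $v_i\le0$, then $\eta_i\le0$ and (16) is clear. If $v_i>0$, then $R_i>\frac12$, and $t\le\frac13$ gives $t/2\le(1-t)^2R_i$. In this case (16) follows from $2\theta\eta_i\le\frac12(\eta_i+\theta)^2$ and (15).

Substituting (15) and (16) in (14), we get $S\le(1+2\theta)W$. Hence, by (13),

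$$G^+=E^++\frac S{4\alpha^+}\le E^++\frac W{4\alpha}=\frac12G.\qquad∎$$

### 4.2. The optimal convergence factor

**Theorem 4.** *From every admissible starting point, the iterates of Scheme 1 are feasible and satisfy $\varrho\le\frac12$. If $x^0=0$ and $Hc\ne0$, then for all $k\ge0$*

$$f(x^k)-f(x^*)\le2^{1-k}a\|c\|,\qquad\|x^k-x^*\|^2\le2^{1-k}(\kappa+1)a^2.\tag{17}$$

*Proof.* Feasibility follows from Lemma 1. We show that

$$E_k\le2^{1-k}G_0\quad\text{for all }k.\tag{18}$$

Let $J\le\infty$ be the first index with $t_J\ge1$. By Lemma 2, the $\alpha_k$ are nondecreasing for $k<J$, and $t_k\ge1$ for $k\ge J$.

Let $k<J$. By Lemma 4, each step $j<k$ multiplies $G$ by at most $\frac12$, apart from an extra factor $\alpha_{j+1}/\alpha_j$ when $t_j>\frac13$. These extra factors telescope. Their product is less than $2$, because $\frac13<t<1$ means $\frac14<\lambda\alpha<\frac12$. Thus $E_k\le G_k\le2^{1-k}G_0$.

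If $0<J<\infty$, then $E_J\le\frac12G_{J-1}$, so (18) holds for $k=J$. It does so trivially if $J=0$. After $J$, each step at least halves $E$. This proves (18).

If $x_i^*=0$, then $d_i^k=0$. Otherwise $0\le d_i^k\le E_k/(\lambda x_i^*)$. Hence $\varrho\le\frac12$.

Since $0\le d\le x^*$,

$$f(x)-f(x^*)=\lambda x^{*T}d+\tfrac12d^THd\le E,\qquad\lambda\|d\|^2\le E.$$

By (12), $G=\frac12(E+x^{*T}d/\alpha)$. For $x^0=0$ we have $d=x^*$, $\alpha_0=1/\|c\|$ and $E_0\le\|c\|$. So $G_0\le\|c\|\le L+\lambda$, and (17) follows. ∎

On the problem of Theorem 2, every constant parameter needs at least $\frac12\sqrt\kappa$ steps to reach the error $\frac14$. From the same starting point, Scheme 1 needs at most $\lceil\log_2(\kappa+1)\rceil+5$.

**Theorem 5.** *For every $\kappa\ge1$ there are a problem (1) and an admissible starting point such that (2) has $\varrho\ge\frac12$ for every sequence $\mu_k>0$.*

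*Proof.* Take $H=\mathrm{diag}(\lambda,\lambda,L)$, $x^*=(1,1,0)^T/\sqrt2$, $c=-Mx^*$ and $x^0=(1,0,0)^T/\sqrt2$. The third coordinate remains zero. Let $s=x_1-x_2$ and

$$N=\max\{1,\|(1+t)x^*+(1-t)(x-x^*)\|\}.$$

By (4),

$$\frac{s^+}{s}=\frac{t+(1-t)/N}{1+t}.$$

This ratio is positive because $N\ge1$, so $s$ never vanishes. Moreover, $|N-(1+t)|\le|1-t|\,\|x-x^*\|$, and therefore $|1/N-1/(1+t)|\le\|x-x^*\|$. Thus

$$\frac{s^+}{s}\ge\frac{1+t^2}{(1+t)^2}-\|x-x^*\|\ge\frac12-\|x-x^*\|.$$

If $x^k\to x^*$, this gives $\varrho\ge\frac12$. Otherwise $\varrho\ge1$. ∎

## 5. An Implementation with Two Parameters

Like the ideal parameter of [8], Scheme 1 uses $\lambda$, from which $x^*$ could be computed directly. It shows what scaling can achieve, but it is not a practical solver. We now obtain a local rate independent of conditioning without knowing $\lambda$.

By Theorem 3, some information about $c$ is indispensable. It turns out that one number suffices, namely

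$$F=\frac{x^{*T}M^{-1}x^*}{a^2}\le\frac1\lambda,$$

and that $F$ and $\lambda$ are needed only to a fixed relative accuracy.

(**Scheme 2**) In (2), take five steps with $\mu=\mu'$, then one step with $\mu=\mu''$, and repeat.

**Theorem 6.** *For every problem (1) there are a neighbourhood of $x^*$ and a constant $C$ with the following property. If*

$$|\log(\mu'\lambda)|\le\tfrac1{400},\qquad|\log(\mu''/F)|\le\tfrac1{400},\tag{19}$$

*then Scheme 2 satisfies (9) with $\rho=0.96$. For $x^0$ sufficiently near $x^*$, condition (19) holds for*

$$\mu'=\frac a{\|Hx^0+c\|},\qquad\mu''=\mu'\,\frac{(x^0)^T(I+\mu'H)^{-1}x^0}{\|x^0\|^2}.\tag{20}$$

The first formula in (20) is the one used in [8]. The second costs one extra back-substitution, and the whole iteration needs two factorizations.

*Proof.* The expressions (20) are continuous at $x^0=x^*$, where they equal $1/\lambda$ and $F$. This proves the last assertion.

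For the first, we construct a norm in which the Jacobian $T_{\mu''}T_{\mu'}^5$ of one cycle has norm at most $\frac34$ whenever (19) holds. This suffices, because $\frac34<0.96^6$ and the remainder of the linearization is $O(\|x-x^*\|^2)$, uniformly under (19).

By (5), each coordinate with $x_i^*=0$ decouples and is multiplied by $r_i$ in every step. For $\mu=\mu'$ we have $r_i<0.51$, so these coordinates contract by a factor below $\frac34$ per cycle.

On the other coordinates substitute $d_i=x_i^*\xi_i/(h_i+\lambda)$, and use the maximum norm of $\xi$. Then (5) becomes

$$(T_\mu\xi)_i=r_i\xi_i+(1-r_i)\ell_\mu(\xi),\qquad\ell_\mu(\xi)=\sum_j(x_j^*)^2\,\frac{h_j-1/\mu}{h_j+\lambda}\,\xi_j.\tag{21}$$

The functional $\ell_\mu$ has norm at most $1+F/\mu$, and $\ell:=\ell_{1/\lambda}$ has norm at most $1$. Hence $\|T_{1/\lambda}\|_\infty\le1$ and $\|T_F\|_\infty\le2$.

First take the exact parameters. Put $b=\lambda F\in(0,1]$, and let $\mathbf 1$ be the vector of ones. We have $T_{1/\lambda}\xi=\frac12\xi+\frac12\ell(\xi)\mathbf 1$ and $T_{1/\lambda}\mathbf 1=(1-b)\mathbf 1$. By induction,

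$$T_{1/\lambda}^5\xi=\tfrac1{32}\xi+\gamma\,\ell(\xi)\mathbf 1\qquad\text{with }0\le\gamma\le1.$$

Since $\ell_F(\mathbf 1)=-b$, the vector $p=T_F\mathbf 1$ has components $p_i=(1-b)/(1+Fh_i)\in[0,1]$. The numbers $X_i=1/(F(h_i+\lambda))$ have mean $1$ with respect to the weights $(x_i^*)^2$. Jensen's inequality gives

$$|\ell(p)|\le\sum_i(x_i^*)^2\,\frac{(1-b)X_i}{1+(1-b)X_i}\le\frac{1-b}{2-b}\le\frac12.\tag{22}$$

Next we allow the tolerance (19). From $r_i=\frac12+\frac12\cdot\frac{1-t}{1+t}\cdot\frac{1-z_i}{1+z_i}$ we get $|\partial r_i/\partial\log\mu|\le\frac12$. By (21), on both parameter intervals,

$$\Big\|\frac{\partial T_\mu}{\partial\log\mu}\Big\|_\infty\le\frac12\Big(2+\frac F\mu\Big)+\frac F\mu\le2.6.$$

So each of the six factors differs from its exact value by at most $\delta=0.0065$. Consequently,

$$T_{\mu''}T_{\mu'}^5\,\xi=\gamma\,\ell(\xi)\,p+V\xi,\qquad\|V\|_\infty\le\frac1{16}+(2+\delta)(1+\delta)^5-2<0.15.$$

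In the norm $\|\xi\|_\circ=|\ell(\xi)|+\frac14\|\xi\|_\infty$, we obtain from (22)

$$\|T_{\mu''}T_{\mu'}^5\,\xi\|_\circ\le\tfrac34|\ell(\xi)|+\tfrac54\cdot0.15\,\|\xi\|_\infty=\tfrac34\|\xi\|_\circ.$$

The maximum of this norm and the moduli of the decoupled coordinates is the required norm. ∎

## 6. Conclusions

Table 1 expresses the proved factors as asymptotic numbers of iterations per decimal digit, in the worst case. The entries are evaluated from the theorems and are not experimental.

Table 1. Iterations of (2) per decimal digit

| Scaling | $\kappa=10^2$ | $\kappa=10^4$ | $\kappa=10^6$ |
|---|---|---|---|
| $\mu=1/\lambda$ | $\ge231$ | $\ge2.3\cdot10^4$ | $\ge2.3\cdot10^6$ |
| Best convergent sequence | $\approx24$ | $\approx231$ | $\approx2304$ |
| Any prescribed sequence, in the sense of (9) | $\ge11$ | $\ge115$ | $\ge1151$ |
| Scheme 2, near $x^*$ | $\le57$ | $\le57$ | $\le57$ |
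| Scheme 1, admissible start | $\approx3.3$ | $\approx3.3$ | $\approx3.3$ |

The expectation in [8] that scaling can free the implicit PC method from ill-conditioning is thus correct. However, neither a constant parameter nor a schedule independent of $c$ can guarantee such a local rate.

Two restrictions remain. The global bound (17) uses $\lambda$, while the rule that avoids $\lambda$ is analyzed only in a neighbourhood that depends on the problem. Also, our results do not cover the factorization-free variant of [8], whose step length depends on the iterate.
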